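\documentclass[12pt]{article}
\usepackage[a4paper,total={6.3in,9.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\bP}{\bar P}
\newcommand{\bc}{\boldsymbol{c}}

\begin{document}
\title{Efficient Distributed Multinomial Regression\\ with Any Number of Choices}
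\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies multinomial logistic regression when the number of choices is unrestricted and most choices may be seen a few times or never. We show that the fixed effects of the multinomial-Poisson transformation can be estimated before any coefficient, from the covariates of individuals who make the same choice. One Poisson regression per choice then gives an estimator of any contrast of coefficients. It is asymptotically normal, with a consistent standard error, as soon as the choices in the contrast have diverging expected counts. Nothing is assumed about the number or the frequencies of the other choices. We derive the efficiency bound for this problem and show that the estimator attains it. The bound equals the Cram\'er--Rao bound when the number of choices $d$ is of smaller order than the sample size $N$, and can be strictly larger otherwise. By contrast, maximum likelihood can lose the root-$N$ rate once $d/\sqrt N\to\infty$ and can be inconsistent when $d$ is of order $N$.
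\end{abstract}

\section{Introduction}

\subsection{Motivation and Main Contributions}

The multinomial logit (MNL) model is a standard tool for relating words, products or locations to covariates. In such data the number of choices $d$ is often comparable to the total count $N$, or larger. Frequencies are also very uneven: a few choices are common, while most occur once, twice or never.

\citet{taddy} made these models computable by writing the multinomial likelihood as a Poisson likelihood with individual fixed effects. Given the fixed effects, the problem splits into one small regression per choice. His plug-in value for the fixed effects generally gives an inconsistent estimator. \citet{fos} repair this with an iterative distributed computing (IDC) algorithm that converges to the maximum likelihood estimator (MLE). Two questions remain after their work. They note that one would like to obtain the fixed effects first, but that these depend on all the coefficients. Also, their theory keeps $d$ fixed, and they leave the case of a diverging $d$ open.

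This paper answers both questions, for a fixed number of covariates and bounded slopes. The answer to the second cannot be an extension of likelihood theory. Noise in the coefficients of rare choices enters the estimated fixed effects, and through them it biases the coefficients of common choices. We give an example in which the resulting error is at least of order $\min(1,d/N)$.

Our first contribution is an estimator of the fixed effects that uses no coefficient. Suppose that $m$ individuals make the same choice. Given the sum of their covariates, the distribution of these covariates depends on the fixed effects but not on the coefficients of that choice. We turn this fact into one concave program whose size does not depend on $d$. Its solution is consistent whenever the expected number of repeated choices diverges. This holds for every frequency profile if $d=o(N^2)$, and that order cannot be improved.

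The second contribution is the main one. We run one Poisson regression per choice with these fixed effects, and call the result the \emph{conditional distributed computing} (CDC) estimator. We prove that it is asymptotically normal for any contrast among choices whose own expected counts diverge, however slowly. There is no condition on $d$, on the other intercepts, or on the share of the data that falls on rare choices. The tuning is explicit and data driven, and the standard error needs no bootstrap.

Third, we show that the asymptotic variance of the CDC estimator is the efficiency bound. Under random sampling with one choice per individual, no procedure that is valid throughout the model has a smaller asymptotic variance at any parameter sequence. The bound reduces to the Cram\'er--Rao bound when $d=o(N)$. In particular, the efficiency that \citet{fos} obtain for fixed $d$ remains attainable in the range $\sqrt N\ll d\ll N$, where the MLE can fail.

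\subsection{Related Literature}

\paragraph{Many Choices}
The multinomial-Poisson transformation is treated by \citet{baker}. The closest papers are \citet{taddy} and \citet{fos}. \citet{wu} study a class-distributed estimator built on pairwise logits. A pairwise logit is unaffected by the other choices, but it is inefficient in general. \citet{lhw} show that it is efficient when one class is major and the others are rare. \citet{kf} remove the leading bias of the MLE in a model of fixed dimension. \citet{gst} document severe finite-sample bias in measures of group differences when the vocabulary is large. We know of no earlier efficiency bound or efficient estimator that allows an arbitrary number of choices with arbitrary frequencies.

\paragraph{Incidental Parameters}
Given the choices, the MNL model is the density ratio model of \citet{anderson}, with one sample per choice. For a fixed number of samples, \citet{zc} show that a large sample lets smaller ones attain parametric efficiency; Corollary \ref{cor}(i) is a counterpart of this. With many small samples one faces the problem of \citet{ns}. Conditioning on sufficient statistics is the classical remedy \citep{andersen}, and \citet{lindsay} studies its efficiency for a finite-dimensional parameter in mixture models. Here we condition within choices, not within individuals, and the common parameter is a function. Our concave program extends the log-linear form of the Rasch conditional likelihood due to \citet{tjur}. Replacing conditioning by polynomial projection is related to \citet{wl}. The proofs use an argument of \citet{johnson}, the normal approximation of \citet{lps}, and the idea that one-sided perturbations suffice for an information bound \citep[Section 25.3]{vdv}.

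\paragraph{Organization of the rest of this paper}
Section \ref{s:model} sets out the model and shows how the MLE fails. Section \ref{s:est} defines the CDC estimator, Section \ref{s:theory} gives its asymptotic theory, and Section \ref{s:concl} concludes. Appendix \ref{a:not} lists further notation. All proofs are in Appendix \ref{a:proofs}.

\paragraph{Notations}
For a measure $P$, write $P(f)=\int f\,dP$, and let $P^m$ be its $m$-fold product. For points $y_1,\ldots,y_m$, let $T_m=\sum_j y_j$ and $\oplus_m h=\sum_j h(y_j)$. The space $\cP_D$ consists of the polynomials on $\mathbb R^q$ of degree at most $D$ in each variable. We write $W_1$ for the Wasserstein distance, $\Po(\lambda)$ for a Poisson variable, and $\Po(m;\lambda)=e^{-\lambda}\lambda^m/m!$.

\section{Multinomial Logistic Regression}\label{s:model}

Individual $i\le n$ has covariates $X_i\in\cX$ and counts $C_{i,1},\ldots,C_{i,d}$ with total $M_i$. The set $\cX\subset\mathbb R^q$ is a fixed product. Each factor is either $[-1,1]$ or an equally spaced finite grid with endpoints $\pm1$, so continuous covariates, dummies and ratings are allowed. Let $U$ be the uniform distribution on $\cX$, and $\|\cdot\|_2$ the norm of $L^2(U)$.

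We condition on all $(X_i,M_i)$ and list the $N=\sum_iM_i$ single choices, which we call \emph{tokens}. Token $t$ carries the covariate $x_t$ of its individual and a choice $Y_t$. With $w(x)=(1,x')'$ and $\theta_k=(\alpha_k,\beta_k')'$, the $Y_t$ are independent and
\begin{equation}
\Pr(Y_t=k)=\pi_k(x_t),\qquad \pi_k(x)=e^{w(x)'\theta_k-\psi(x)},\qquad \psi(x)=\log\sum_{k=1}^de^{w(x)'\theta_k}.
\end{equation}
Adding a common vector to all $\theta_k$ adds an affine function to $\psi$. We therefore normalize $\psi$ to lie in $\cH$, the orthogonal complement of the affine functions in $L^2(U)$. Limits are taken as $N\to\infty$, and $d$, the coefficients and the design may all change with $N$.

\begin{assumption}\label{as:slope}
The differences $\|\beta_k-\beta_l\|$ are bounded uniformly in $k$, $l$ and $N$.
\end{assumption}

The intercepts are unrestricted. Let $P$ be the empirical distribution of $x_1,\ldots,x_N$. Let $\xi_k$ be the multiset $\{x_t:Y_t=k\}$, with size $N_k=|\xi_k|$ and expected size $\lambda_k=NP(\pi_k)$. Define
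\begin{equation}
\widehat R=\sum_kN_k1\{N_k\ge2\},\qquad R=\sum_k\lambda_k(1-e^{-\lambda_k}).
\end{equation}
Thus $\widehat R$ counts the tokens whose choice is repeated, and $R$ is its population counterpart. The parameter of interest is a contrast
\[
\tau=\sum_{k\in K}\bc_k'\theta_k,\qquad \sum_{k\in K}\bc_k=0,
\]
where the finite set $K$ and the nonzero vectors $\bc_k$ are fixed. Any coefficient measured against a reference choice has this form.

\subsection{Maximum Likelihood Estimation (MLE)}

In the following example, choices $1$ and $d$ each receive a fixed positive share of the sample.

\begin{proposition}\label{p:mle}
Let $M_i=1$ and let the $X_i$ be i.i.d.\ uniform on $[-1,1]$. Taking choice $d$ as the reference, let $\theta_d=0$, $\theta_1=(0,1)'$ and $\theta_k=(-\log(d-2),0)'$ for $1<k<d$. Let $\widetilde\theta$ maximize the likelihood subject to $\theta_d=0$, $\alpha_k\in[-\infty,\infty)$ and $|\beta_k|\le B$, where $B\ge2$ is fixed. There is $c>0$ such that, if $d/\sqrt N\to\infty$,
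\[
\Pr\big(\|\widetilde\theta_1-\theta_1\|\ge c\min(1,d/N)\big)\to1.
\]
\end{proposition}

An algorithm that converges to the MLE inherits this error.

\subsection{Multinomial-Poisson Transformation}

The transformation replaces the multinomial log-likelihood by
\begin{equation}\label{e:mp}
\sum_{k=1}^d\sum_{i=1}^n\Big[C_{i,k}\{w(X_i)'\theta_k+\mu_i\}-e^{w(X_i)'\theta_k+\mu_i}\Big].
\end{equation}
At the true coefficients, the maximizing fixed effects are $\mu_i=\log M_i-\psi(X_i)$. \citet{taddy} replaces $\psi$ by zero. The IDC algorithm evaluates $\psi$ at the current estimates of all $d$ coefficient vectors. Noisy slopes then give $\psi$ spurious curvature, and this is what drives Proposition \ref{p:mle}. We estimate $\psi$ directly.

\section{Conditional Distributed Computing Estimator}\label{s:est}

\subsection{A Log-Linear Model for Repeated Choices}

Tokens with covariates $y_1,\ldots,y_m$ all make the same choice with probability
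\[
\sum_k\prod_{j=1}^m\pi_k(y_j)=\exp\Big\{\log\sum_ke^{m\alpha_k+\beta_k'T_m}-\oplus_m\psi\Big\}.
\]
Apart from $\psi$, the coefficients enter only through a function of the sum $T_m$. A function $\oplus_mh$ depends on $T_m$ alone only when $h$ is affine. Hence even pairs identify $\psi$.

Efficiency requires larger groups as well. Fix an integer $L\ge2$ and let $F=(F_2,\ldots,F_L)$, where $F_m$ is a symmetric function on $\cX^m$. For a multiset $\xi$ of size $r$, put $H_F(\xi)=0$ if $r\le1$. Otherwise put $m=\min(r,L)$ and
\begin{equation}
H_F(\xi)=\frac rm\binom rm^{-1}\sum_{I\subset\xi,\ |I|=m}F_m(I).
\end{equation}
Thus a choice seen at most $L$ times forms one group. A more common choice counts as $r/L$ groups of size $L$.

By \emph{Poisson sampling} we mean that each token is replaced by an independent $\Po(1)$ number of tokens with the same covariate. This is a device for motivation and proofs, not an assumption.

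\begin{lemma}\label{l:loglin}
There are functions $g_m$ such that, under Poisson sampling and for all bounded $F$,
\[
\E\sum_kH_F(\xi_k)=\sum_{m=2}^LP^m\big(F_m\,e^{g_m(T_m)-\oplus_m\psi}\big).
\]
\end{lemma}

\subsection{The Estimator}

We fit this log-linear model with polynomials. For $\cM\subset\{2,\ldots,L\}$, let $\cS_\cM$ be the linear space of all $F$ with
\[
F_m=g_m(T_m)-\oplus_mh\quad(m\in\cM),\qquad F_m=0\quad(m\notin\cM),
\]
where $g_m\in\cP_D$ and $h\in\cP_D\cap\cH$. We write $h_F$ for $h$.

\medskip\noindent\textbf{Step 1.} Set $L=2+\lfloor(\log\widehat R)^{1/2}\rfloor$ and $D=2+\lfloor(\log\widehat R)^2\rfloor$. Let $\widehat b_m=\sum_{k:\min(N_k,L)=m}N_k/m$ be the number of groups of size $m$, and keep the sizes in
\[
\hM=\{2\le m\le L:\widehat b_m\ge\widehat R^{0.9}\}.
\]
Let $Q$ be any probability measure on $\cX$ that agrees with $P$ on $\cP_{3D}$, for instance $P$ itself.

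\medskip\noindent\textbf{Step 2.} Solve the concave program
\begin{equation}\label{e:prog}
\widehat F=\arg\max_{F\in\cS_{\hM}}\ \mathcal L(F),\qquad \mathcal L(F)=\sum_kH_F(\xi_k)-\sum_{m\in\hM}Q^m(e^{F_m}).
\end{equation}
Set $\widehat\psi=h_{\widehat F}$ and $\widehat\mu_i=\log M_i-\widehat\psi(X_i)$.

\medskip\noindent\textbf{Step 3.} For each choice of interest, let $\widehat\theta_k$ maximize the $k$th term of \eqref{e:mp} at $\mu=\widehat\mu$. Set $\widehat\tau=\sum_{k\in K}\bc_k'\widehat\theta_k$.

\medskip
The proofs show that these maximizers exist and are unique with probability approaching one. Otherwise the estimators may be defined arbitrarily. The same $\widehat\mu$ serves every contrast.

\subsection{Time and Space Complexities}

Program \eqref{e:prog} has $O(LD^q)$ unknowns, a power of $\log N$. Its linear term is a sum over the repeated choices and can be assembled in one round of communication. No subsets need to be enumerated: up to factorials, the sums of monomials in $T_m$ over the $m$-subsets of $\xi$ are Taylor coefficients in $(z,s)$ of $\prod_{x\in\xi}(1+ze^{s'x})$. They cost $O(LD^{2q})$ operations per token.

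By Carath\'eodory's theorem, $Q$ can be chosen with at most $(3D+1)^q$ atoms, at a cost of $O(nD^{3q})$ operations. One evaluation of $\mathcal L$, its gradient and its Hessian then takes $N^{o(1)}$ time and space, whatever the value of $d$. Step 3 costs at most one IDC iteration.

\section{Asymptotic Theory}\label{s:theory}

We use two further assumptions.

\begin{assumption}\label{as:design}
There are $\eta>0$ and a fixed distribution $\bP$, whose density with respect to $U$ is bounded and bounded away from zero, such that $W_1(P,\bP)=O(R^{-\eta})$.
\end{assumption}

\begin{assumption}\label{as:count}
$\lambda_k\to\infty$ for each $k\in K$.
\end{assumption}

Suppose that $(X_i,M_i)$ are i.i.d., that $\E M_i^2<\infty$, and that the $M_i$-weighted law of $X_i$ has such a density. Since $R\le N$, Assumption \ref{as:design} then holds with probability approaching one. Assumption \ref{as:count} concerns only the choices in the contrast, and it implies $R\to\infty$.

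\subsection{Consistency of the Fixed Effects}

\begin{theorem}\label{t:psi}
(i) Suppose Assumptions \ref{as:slope} and \ref{as:design} hold and $R\to\infty$. Then, for every $\epsilon>0$,
\[
\sup_{x\in\cX}|\widehat\psi(x)-\psi(x)|=O_p(R^{-1/2+\epsilon}).
\]
Moreover, $R\ge N^2/(N+d)$ in every model.

(ii) Let $\cX=[-1,1]$ and let $d\ge cN^2$ be even, with $c>0$. No estimator of $\psi$ is uniformly consistent over the models with $\max_{k,l}|\beta_k-\beta_l|\le2$.
\end{theorem}

The function $\psi$ is of interest in itself. If $(x+y)/2\in\cX$, the Hellinger affinity between the choice distributions at $x$ and $y$ is
\[
\sum_k\sqrt{\pi_k(x)\pi_k(y)}=\exp\Big\{\psi\Big(\frac{x+y}2\Big)-\frac{\psi(x)+\psi(y)}2\Big\}.
\]
Under the MNL model this measure of group differences can therefore be estimated from $N\gg\sqrt d$ tokens, even when almost every choice is unobserved.

\subsection{Asymptotic Distribution and Inference}

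Let $P_k$ and $\bP_k$ be the probability measures proportional to $\pi_k\,dP$ and $\pi_k\,d\bP$. For $v\in L^2(U)$, define
\begin{equation}
\iota_{km}(v)=\frac1m\bP_k^m\big(\Var[\oplus_mv\mid T_m]\big),\qquad
\cI(v)=\sum_k\sum_{m\ge2}m\,\Po(m;\lambda_k)\,\iota_{km}(v).
\end{equation}
The quadratic form $\cI$ is the information on $\psi$ that is left after conditioning on the count and the covariate sum of every choice. Lemma \ref{l:gap} shows that $\cI(v)$ is of exact order $R\|v\|_2^2$ on $\cH$. An error $v$ in $\psi$ moves the estimate of $\tau$, to first order, by
\[
a(v)=\sum_{k\in K}\bc_k'\,\bP_k(ww')^{-1}\bP_k(wv).
\]
Both $\cI$ and $a$ vanish on affine functions. With $J_k=\lambda_kP_k(ww')$, put
\begin{equation}\label{e:V}
V=V_0+V_1,\qquad V_0=\sum_{k\in K}\bc_k'J_k^{-1}\bc_k,\qquad V_1=\max_{v\in\cH}\{2a(v)-\cI(v)\}.
\end{equation}
Here $V_0$ is the variance that the Poisson regressions would report if $\psi$ were known, and $V_1=O(1/R)$ is the cost of estimating $\psi$.

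To estimate $V$, let $\widehat\pi_k=e^{w'\widehat\theta_k-\widehat\psi}$, $\widehat J_k=NP(\widehat\pi_kww')$ and $\widehat a(h)=\sum_{k\in K}\bc_k'\widehat J_k^{-1}NP(\widehat\pi_kwh)$. Set
\[
\widehat V=\sum_{k\in K}\bc_k'\widehat J_k^{-1}\bc_k+\max_{F\in\cS_{\hM}}\Big\{2\widehat a(h_F)-\sum_{m\in\hM}Q^m\big(F_m^2e^{\widehat F_m}\big)\Big\}.
\]
The second term requires one linear solve with the Hessian of \eqref{e:prog}.

\begin{theorem}[Any number of choices]\label{t:main}
Under Assumptions \ref{as:slope}, \ref{as:design} and \ref{as:count},
\[
V^{-1/2}(\widehat\tau-\tau)\stackrel d\to\mathcal N(0,1)\qquad\text{and}\qquad\widehat V/V\stackrel p\to1.
\]
\end{theorem}

\subsection{Efficiency}

Call a pair of statistics $(\check\tau,\check V)$ \emph{valid} if $\check V^{-1/2}(\check\tau-\tau)\stackrel d\to\mathcal N(0,1)$ along every sequence of coefficients and designs that satisfies the three assumptions. By Theorem \ref{t:main}, the pair $(\widehat\tau,\widehat V)$ is valid.

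\begin{theorem}[Efficiency bound]\label{t:lower}
Let $M_i=1$ and let the $X_i$ be i.i.d.\ from a distribution $\bP$ as in Assumption \ref{as:design}. Take any sequence of coefficients that satisfies Assumption \ref{as:slope} and has $N\bP(\pi_k)\to\infty$ for $k\in K$. If $(\check\tau,\check V)$ is valid and $\check V/V$ converges in probability to a constant $\sigma^2$ along this sequence, then $\sigma^2\ge1$.
\end{theorem}

The bound holds at each parameter sequence, not only in a worst case. To relate it to classical theory, let $V^{\mathrm{CR}}$ be the Cram\'er--Rao bound for $\tau$ in the MNL model given the design.

\begin{corollary}\label{cor}
Suppose Assumptions \ref{as:slope}, \ref{as:design} and \ref{as:count} hold.

(i) If $\min_{k\in K}\lambda_k=o(R)$, then $V/V_0\to1$.

(ii) If $\sum_k(1-e^{-\lambda_k})=o(N)$, and in particular if $d=o(N)$, then $V/V^{\mathrm{CR}}\to1$.

(iii) In the model of Proposition \ref{p:mle} with $d=N$ and $\tau=\beta_1-\beta_d$, we have $\liminf V/V^{\mathrm{CR}}>1$.
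\end{corollary}

By part (i), ordinary Poisson standard errors are correct whenever some choice in the contrast has a vanishing share of the repeated tokens. By part (iii), once rare choices hold a fixed share of the data, the Cram\'er--Rao bound can be out of reach for every valid procedure.

\section{Conclusion}\label{s:concl}

Repeated choices identify the fixed effects of the multinomial-Poisson transformation. Estimating the fixed effects from them removes the need to iterate over the choices, and it gives efficient inference with no restriction on the number of choices.

The results have limits. The number of covariates is fixed, and the size of \eqref{e:prog} grows exponentially with it. The slopes are bounded. The lower bound is proved for one choice per individual, whereas Theorem \ref{t:main} allows arbitrary totals $M_i$. Finally, the tuning was chosen for the proofs, and we have not studied its finite-sample performance.

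\begin{appendices}

\section{Notations and Equalities}\label{a:not}

\begin{enumerate}
\item The letters $c,C$ denote positive constants that do not depend on $N$, $k$ or $m$. The letter $\kappa$ denotes a deterministic factor of size $R^{o(1)}$. All three may change from line to line. A quantity is \emph{negligible} if it is $O(R^{-j})$ for every $j$, uniformly in its indices.

\item In the lemmas, $R\to\infty$, and $(L,D)$ is deterministic with $L/(\log R)^{1/2}\to1$ and $D/(\log R)^2\to1$. Then $(CD)^{CL}\le\kappa$. The data-driven choice is handled in the proofs of the theorems.

\item Under our normalization, $\|\beta_k\|\le C$, and $\psi$ is bounded and Lipschitz on $[-1,1]^q$ uniformly in $N$. Put $z_k=P(e^{\beta_k'x-\psi})$ and $p_k=e^{\beta_k'x-\psi}/z_k$. Then $p_k=dP_k/dP$ and $\pi_k=\lambda_kp_k/N$. Define $\bar p_k=d\bP_k/d\bP$ in the same way. Both densities lie in $[c,C]$ and are $C$-Lipschitz. Hence $\|p_k-\bar p_k\|_\infty+W_1(P_k,\bP_k)\le CR^{-\eta}$, and for $f$ on $\cX^m$ with $m\le3L$,
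\begin{equation}\label{e:transfer}
|P_k^m(f)-\bP_k^m(f)|\le\kappa R^{-\eta}\operatorname{Lip}(f).
\end{equation}

\item We have $\sum_k\lambda_k^2/(1+\lambda_k)\le R\le N$ and $\sum_k\lambda_k^2\le CR^2$. For $k\in K$, $V\ge c/\lambda_k\ge c/R$.

\item Let $b_{km}=\Po(m;\lambda_k)$ for $2\le m<L$, and $b_{kL}=\sum_{r\ge L}(r/L)\Po(r;\lambda_k)$. Put $b_m=\sum_kb_{km}$, so that $\sum_mmb_m=R$. Define
\[
\Gamma_m=\sum_kb_{km}P_k^m,\qquad\langle F,F'\rangle=\sum_{m=2}^L\Gamma_m(F_mF_m'),\qquad\|F\|^2=\langle F,F\rangle.
\]
The versions with $\bP_k$ in place of $P_k$ are $\bar\Gamma_m$, $\langle\cdot,\cdot\rangle_-$ and $\|\cdot\|_-$. Write $\cS=\cS_{\{2,\ldots,L\}}$ and $\|F\|_\infty=\max_m\|F_m\|_\infty$.

\item Let $g_m^*(T)=\log\sum_k(b_{km}/b_m)z_k^{-m}e^{\beta_k'T}$ and $F_m^*=\log b_m+g_m^*(T_m)-\oplus_m\psi$. Then
\begin{equation}\label{e:dens}
\frac{d\Gamma_m}{dP^m}=\sum_kb_{km}\prod_{j=1}^mp_k(y_j)=e^{F_m^*},\qquad
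b_m\frac{dP_k^m}{d\Gamma_m}=z_k^{-m}e^{\beta_k'T_m-g_m^*(T_m)}.
\end{equation}

\item For a symmetric $f$ on $\cX^m$, let $Z_m(f)=\sum_kH_F(\xi_k)-\Gamma_m(f)$, where $F$ has $m$th component $f$ and all other components zero.

\item The function $v_k^\perp$ is the residual of $v$ after projection on the affine functions in $L^2(\bP_k)$. Conditional expectations given $T_m$ are taken under $\bP_k^m$; they do not depend on $k$. The bilinear form of $\cI$ is $\cI(\cdot,\cdot)$.

\item Write $\Delta_xH(\xi)=H(\xi\cup\{x\})-H(\xi)$. The symbol $\Delta^j$ denotes any $j$-fold composition of such differences. The forward difference of a sequence is $\nabla$.
\end{enumerate}

\section{Proofs}\label{a:proofs}

\paragraph{Proof of Proposition \ref{p:mle}:}
Let $\delta=\|\widetilde\theta_1-\theta_1\|$. We may assume $\delta\le1/2$, so that $\widetilde\beta_1$ is interior. Put
\[
G(x)=\sum_{1<k<d}e^{\widetilde\alpha_k+\widetilde\beta_kx},\qquad\widetilde\Lambda=1+e^{w'\widetilde\theta_1}+G,\qquad\Lambda=2+e^x,\qquad\zeta=G''(0).
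\]
The intercept equations imply $P(1/\widetilde\Lambda)=N_d/N$. Since $\log G$ is $B$-Lipschitz, $\widetilde\Lambda\le C$ with probability approaching one. This equation and the two score equations of choice $1$ give
\begin{equation}\label{e:three}
P\big(v\,(G-1)/(\Lambda\widetilde\Lambda)\big)=O(\delta)+O_p(N^{-1/2}),\qquad v\in\{1,e^x,xe^x\}.
\end{equation}

Let $[r_1,r_2]=\{x\in[-1,1]:G(x)\le1\}$. If this set is empty, let $r_1=r_2$ minimize $G$ on $[-1,1]$. Put $f(x)=(x-r_1)(x-r_2)$. Because $G''\ge e^{-B}\zeta$, we have $(G-1)f\ge c\zeta f^2$ on $[-1,1]$. With $y=e^x$, let $v$ be $y\log y$ minus its linear interpolant at $e^{r_1}$ and $e^{r_2}$ (its tangent if $r_1=r_2$). This is a combination of $1,e^x,xe^x$ with bounded coefficients, and $v/f\ge c$. So $v(G-1)\ge c\zeta f^2$, and \eqref{e:three} yields $\zeta\le C\delta+O_p(N^{-1/2})$.

Let $\nu(\beta)$ be the mean of the distribution proportional to $e^{\beta x}\widetilde\Lambda^{-1}dP$. It is $1$-Lipschitz in $\beta$. Consider an observed choice $1<k<d$ with covariate mean $\bar x_k$. Either $|\widetilde\beta_k|=B\ge2$ or $\nu(\widetilde\beta_k)=\bar x_k$. In both cases $|\widetilde\beta_k|\ge|\bar x_k-\nu(0)|$. Its intercept equation gives $e^{\widetilde\alpha_k}\ge e^{-B}N_k/N$. Hence
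\[
\zeta=\sum_{1<k<d}e^{\widetilde\alpha_k}\widetilde\beta_k^2\ge\frac cN\min_{\nu\in\mathbb R}\sum_{1<k<d}N_k(\bar x_k-\nu)^2.
\]
Given the choices, the covariates in these groups are i.i.d.\ from one fixed law, with mean $\nu_0$. The minimum equals $\sum_kN_k(\bar x_k-\nu_0)^2-O_p(1)$. The terms for observed $k$ are independent, with a common positive mean and bounded variances. With probability approaching one there are at least $c\min(d,N)$ of them. So $\zeta\ge c\min(1,d/N)$, which is of larger order than $N^{-1/2}$. \qed

\paragraph{Proof of Lemma \ref{l:loglin}:}
Under Poisson sampling the $\xi_k$ are independent Poisson processes with intensities $\lambda_kP_k$. Given $N_k$, the points of $\xi_k$ are i.i.d.\ from $P_k$. The expectation is therefore $\sum_m\Gamma_m(F_m)$, and \eqref{e:dens} applies. \qed

\begin{lemma}\label{l:gap}
For all $k$, $m\ge2$ and $v\in L^2(U)$, we have $c\bP_k((v_k^\perp)^2)\le\iota_{km}(v)\le\bP_k((v_k^\perp)^2)$ and
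\begin{equation}\label{e:gap}
\bP_k^m\big(\E[\oplus_mv_k^\perp\mid T_m]^2\big)=m\big\{\bP_k((v_k^\perp)^2)-\iota_{km}(v)\big\}\le C\|v\|_2^2.
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma \ref{l:gap}:}
The upper bound on $\iota_{km}$ and the equality in \eqref{e:gap} follow from the variance decomposition.

First take $m=2$, $q=1$ and the measure $U$. The operator $Av=\E[\E[v(y_1)\mid T_2]\mid y_1]$ is positive semidefinite. It is also compact: on the interval, the map $v\mapsto\E[v(y_1)\mid T_2]$ has squared Hilbert--Schmidt norm $2$. For centered $v$,
\[
\E\Var[\oplus_2v\mid T_2]=2\|v\|_2^2-4U(vAv).
\]
So the eigenvalues of $A$ on centered functions are at most $1/2$. Equality requires $v(y_1)+v(y_2)$ to be a function of $y_1+y_2$, which forces $v$ to be affine. On the interval, this follows by applying $\partial_{y_1}-\partial_{y_2}$ in the sense of distributions. On a grid, the second differences of $v$ must vanish.

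For general $q$, $A$ is the tensor product of these operators, so its norm on $\cH$ is below $1/2$. Passing from $U$ to $\bP_k$ changes all squared distances by bounded factors. Thus, for some $\gamma>0$,
\begin{equation}\label{e:gap2}
\min_g\bP_k^2\big((\oplus_2v-g(T_2))^2\big)\ge\gamma\bP_k((v_k^\perp)^2).
\end{equation}

For general $m$ we follow \citet[Section 5]{johnson}. In this paragraph all norms are under products of $\bP_k$. Let $v=v_k^\perp$ and $G=\E[\oplus_mv\mid T_m]$, and let $G_1,G_2$ be the first two Hoeffding components of $G$. Since $\E[G\mid y_1,y_2]$ depends only on $y_1+y_2$, \eqref{e:gap2} gives $\|G_2\|^2\ge\gamma\|G_1^\perp\|^2$. Hence
\[
\|G\|^2\ge m\|G_1\|^2+\tbinom m2\|G_2\|^2\ge m\{1+\gamma(m-1)/2\}\|G_1^\perp\|^2.
\]
Also $\|G\|^2=m\bP_k(G_1v)\le m\|G_1^\perp\|\|v\|$. Together these give $\|G\|^2\le m\|v\|^2/\{1+\gamma(m-1)/2\}$, which proves both remaining bounds. \qed

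\begin{lemma}\label{l:poly}
Let $m\le L$.

(i) The functions $\psi$ and $p_k$ on $[-1,1]^q$ are within negligible uniform distance of $\cP_D$. So are $g_m^*(T)$ and the components of $w(T)z_k^{-m}e^{\beta_k'T-g_m^*(T)}$ on $[-m,m]^q$.

(ii) Let $f$ be a polynomial on $\cX^m$ of degree at most $D$ in each scalar variable. Then $\|f\|_\infty+\operatorname{Lip}(f)\le\kappa U^m(f^2)^{1/2}$ and $P_k^m(f^2)=(1+o(1))\bP_k^m(f^2)$, uniformly in $f$ and $k$. Moreover $\|f\|_\infty^2\le\kappa\Gamma_m(f^2)/b_m$.

(iii) If $\cM$ contains every $m$ with $b_m>2R^{0.9}$, then $\|F\|^2\ge cR\|h_F\|_2^2$ on $\cS_\cM$.
\end{lemma}

\paragraph{Proof of Lemma \ref{l:poly}:}
(i) Let $T\in\mathbb C^q$ have $\|\operatorname{Im}T\|\le c$, with $c$ so small that $|\operatorname{Im}\beta_k'T|\le1$. A positive combination of the $e^{\beta_k'T}$ then has real part at least $\cos1$ times its value at $\operatorname{Re}T$. So each listed function is holomorphic and bounded by $e^{Cm}$ within distance $c$ of its cube. After rescaling, this region contains a Bernstein polyellipse with parameter $1+c/m$. The truncated Chebyshev series therefore has error at most $e^{Cm-cD/m}$. This is negligible because $D/m\ge c(\log R)^{3/2}$.

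(ii) On each factor of $\cX$, the squares of the orthonormal polynomials of degree at most $D$ sum to at most $CD^2$. This bounds $\|f\|_\infty$, and Markov's polynomial inequality bounds $\operatorname{Lip}(f)$. The other claims follow from \eqref{e:transfer} and $\bP_k^m\ge c^mU^m$.

(iii) By Lemma \ref{l:gap}, $\bar\Gamma_m(F_m^2)\ge\sum_kmb_{km}\iota_{km}(h_F)\ge cmb_m\|h_F\|_2^2$ for $m\in\cM$. Now use (ii) and $\sum_{m\in\cM}mb_m\ge R-2L^2R^{0.9}$. \qed

\begin{lemma}\label{l:diff}
For $j=1,2,3$, $\ |\Delta^jH_F(\xi)|\le C\|F\|_\infty\{L/(1+|\xi|)\}^{j-1}$.
\end{lemma}

\paragraph{Proof of Lemma \ref{l:diff}:}
Let $r=|\xi|$. If $r<L$, each of the $2^j$ terms is at most $2\|F\|_\infty$ in absolute value. If $r\ge L$, then $H_F(\xi)=\omega(r)\sum_IF_L(I)$ with $\omega(r)=1/\binom{r-1}{L-1}$. In $\Delta^jH_F$, a subset made of $i$ specified new points and $L-i$ old points has coefficient $\nabla^{j-i}\omega(r+i)$. There are $\binom r{L-i}$ such subsets. The claim follows from
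\[
|\nabla^s\omega(r)|=\omega(r)\prod_{l=0}^{s-1}\frac{L-1+l}{r+l},\qquad
\omega(r+i)\binom r{L-i}\le\Big(\frac L{r+i}\Big)^{i-1}.
\]
\qed

\medskip
The next lemma passes from Poisson sampling to the actual data. A \emph{scheme} places at each site $x_t$, independently, either one token or a $\Po(1)$ number of tokens. A subscript $\Po$ indicates Poisson sampling.

\begin{lemma}\label{l:depo}
Let $S=\sum_kH_k(\xi_k)$, where each $H_k$ grows at most linearly in $|\xi|$.

(i) Suppose $|\Delta^2H_k(\xi)|\le A_k(1+|\xi|)^{-j}$ with $j\in\{1,2\}$. Then the means of $S$ under any two schemes differ by at most $CN^{-1}\sum_kA_k\lambda_k^2(1+\lambda_k)^{-j}$.

(ii) Let Assumption \ref{as:count} hold and let $H_k(\xi)=H(\xi)+\sum_{x\in\xi}f_k(x)$. Suppose $H(\xi)=0$ for $|\xi|\le1$ and, with $A=\kappa R^{-1/2}$,
\[
|\Delta^jH(\xi)|\le A(1+|\xi|)^{1-j}\quad(j=1,2,3),\qquad\|f_k\|_\infty\le C\lambda_k^{-1/2}1\{k\in K\}.
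\]
Put $\rho(x)=\sum_k\pi_k(x)\E_{\Po}\Delta_xH_k(\xi_k)$. If $\E_{\Po}S=0$, $\Var_{\Po}S\to\sigma^2\in\{0,1\}$ and $\sum_t\rho(x_t)^2\to0$, then $S\stackrel d\to\mathcal N(0,\sigma^2)$ under the actual sampling.
\end{lemma}

\paragraph{Proof of Lemma \ref{l:depo}:}
Under any scheme, and with any one site omitted, Chernoff's bound gives $\E(1+N_k)^{-j}\le C(1+\lambda_k)^{-j}$ for $j\le4$. Recall also that $\pi_k\le C\lambda_k/N$.

We change the scheme one site at a time. Let $G_l$ be the mean of a given statistic when site $t$ holds $l$ tokens. Newton's forward formula gives
\begin{equation}\label{e:swap}
\E G_{\Po(1)}-G_1=\sum_{l\ge0}\E(\Po(1)-1-l)_+\,\nabla^2G_l.
\end{equation}
The weights decay faster than any power of $l$. For the statistic $S$, two added tokens interact only if they make the same choice. So $|\nabla^2G_l|\le C\sum_k\pi_k(x_t)^2A_k(1+\lambda_k)^{-j}$. Summing over $t$ proves (i).

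For (ii), we first prove the limit under Poisson sampling. The case $\sigma=0$ is Chebyshev's inequality. For $\sigma=1$ we use Theorem 1.1 of \citet{lps}. It concerns a standardized functional $S$ of a Poisson process with intensity $\nu$, such that $\E\int(\Delta_yS)^2d\nu<\infty$. The Wasserstein distance from $S$ to $\mathcal N(0,1)$ is at most $4\gamma_1+\gamma_2+\gamma_3$, where
\begin{gather*}
\gamma_1^2=\int\big\{\E[(\Delta_{y_1}S)^2(\Delta_{y_2}S)^2]\,\Omega\big\}^{1/2}d\nu^3,\qquad\gamma_2^2=\int\Omega\,d\nu^3,\qquad\gamma_3=\int\E|\Delta_yS|^3d\nu,\\
\Omega=\E[(\Delta_{y_1}\Delta_{y_3}S)^2(\Delta_{y_2}\Delta_{y_3}S)^2].
\end{gather*}
Here the process lives on $\cX\times\{1,\ldots,d\}$, and $\Omega=0$ unless the three points share a choice. Therefore
\begin{align*}
\gamma_1^2+\gamma_2^2&\le C\sum_k\frac{\lambda_k^3A^2(A+\|f_k\|_\infty)^2}{(1+\lambda_k)^2}\le C(A^4R+A^2),\\
\gamma_3&\le C\Big(A^3R+\sum_{k\in K}\lambda_k^{-1/2}\Big).
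\end{align*}
Both bounds tend to zero.

Now fix $s\in\mathbb R$ and apply \eqref{e:swap} to $e^{\mathrm isS}$. Let $\mathcal Y$ be the configuration with $l$ tokens at site $t$. Let $\delta_1,\delta_2$ be the separate effects on $S$ of two further tokens at that site, and let $\delta_{12}$ be their second difference. Given $\mathcal Y$, the variables $\delta_1$ and $\delta_2$ are i.i.d. Thus
\begin{align*}
|\nabla^2G_l|&\le|s|\,\E|\delta_{12}|+\E\big|\E[e^{\mathrm is\delta_1}-1\mid\mathcal Y]\big|^2\\
&\le C\big\{\E|\delta_{12}|+\E(\E[\delta_1^2\mid\mathcal Y])^2+\E(\E[\delta_1\mid\mathcal Y])^2\big\}.
\end{align*}
The first term is at most $CA\sum_k(\lambda_k/N)^2/(1+\lambda_k)\le CA/N$. For the second,
\[
\E[\delta_1^2\mid\mathcal Y]\le2A^2\sum_k\pi_k(x_t)1\{N_k\ge1\}+C/N.
\]
The sum is at most one, and $\Pr(N_k\ge1)\le(1+l)\min(1,\lambda_k)$. So the second term is at most $C(1+l)A^4R/N+C/N^2$.

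For the third term, $\E[\delta_1\mid\mathcal Y]=\sum_k\pi_k(x_t)\Delta_{x_t}H_k(\xi_k)$ is again a sum over choices. The $j$th differences of its $k$th summand are at most $CA\lambda_kN^{-1}(1+|\xi|)^{-j}$ for $j=1,2$. Adding a token at any site therefore changes it, in mean square, by at most
\[
CA^2\sum_k(\lambda_k/N)^3(1+\lambda_k)^{-2}\le CA^2/N^2.
\]
Under any scheme its variance is at most $CA^2/N$, by the Efron--Stein inequality. By (i), its mean is within $CA/N$ of $\rho(x_t)$. Placing $l$ tokens at site $t$ instead of one moves it by at most $C(1+l)A/N$ in $L^2$. So the third term is at most $C\rho(x_t)^2+C(1+l)^2A^2/N$.

Summing over $l$ and $t$, the characteristic functions under the actual and Poisson samplings differ by at most $C\{A+A^4R+N^{-1}+\sum_t\rho(x_t)^2\}\to0$. \qed

\begin{lemma}\label{l:score}
We have $\E Z_m(f)^2\le\kappa(1+b_m)\|f\|_\infty^2$ and $\widehat R=R+O_p(R^{1/2})$.
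\end{lemma}

\paragraph{Proof of Lemma \ref{l:score}:}
Since $\E_{\Po}Z_m(f)=0$, Lemmas \ref{l:diff} and \ref{l:depo}(i) give $|\E Z_m(f)|\le CL\|f\|_\infty$. Deleting a token changes $Z_m(f)$ by at most $C\|f\|_\infty$. There is no change unless the count of its choice is $m$ or $m+1$ (for $m<L$), or at least $L$ (for $m=L$). By the Efron--Stein inequality, it suffices to bound the expected number of such tokens by $\kappa(1+b_m)$.

By Lemma \ref{l:depo}(i), this expectation is within $CL^2$ of its Poisson value. That value is $Lb_L$ for $m=L$, and $\sum_k(m+\lambda_k)b_{km}$ for $m<L$. In the last sum, the choices with $\lambda_k\le(\log R)^2$ contribute at most $\kappa b_m$. For the others $b_{km}$ is negligible and $\sum\lambda_k\le CR$.

The same argument gives $\E\widehat R=R+O(1)$ and $\Var\widehat R\le4\E\widehat R$. \qed

\paragraph{Proof of Theorem \ref{t:psi}:}
(i) By Lemma \ref{l:score}, with probability approaching one $(L,D)$ equals one of at most four deterministic pairs of the kind in Appendix \ref{a:not}. We treat each pair separately. Since $\widehat b_m-b_m=Z_m(1)$, the same lemma shows that, with probability approaching one,
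\begin{equation}\label{e:M}
\{m:b_m>2R^{0.9}\}\subset\hM\subset\{m:b_m\ge R^{0.9}/2\}.
\end{equation}

By Lemma \ref{l:poly}(i), there is $F^\circ\in\cS$ such that $F^\circ-F^*$ and $h_{F^\circ}-\psi$ are uniformly negligible. We restrict $F^\circ$ to the sizes in $\hM$. Let $f$ be a polynomial on $\cX^m$ of degree at most $2D$ in each variable. Approximate each $p_k$ in \eqref{e:dens} from $\cP_D$, and use that $Q=P$ on $\cP_{3D}$. This gives
\begin{equation}\label{e:Q}
|Q^m(fe^{F_m^\circ})-\Gamma_m(f)|\le(\text{negligible})\cdot\|f\|_\infty.
\end{equation}
With Lemma \ref{l:poly}(ii), this shows in particular that $\mathcal L$ is strictly concave on $\cS_{\hM}$.

Fix $0<\epsilon\le0.01$, and let $F\in\cS_{\hM}$ have $\|F\|=R^\epsilon$. By \eqref{e:M} and Lemma \ref{l:poly}(ii), $\|F\|_\infty\le\kappa R^{\epsilon-0.45}\to0$. Hence, uniformly in such $F$,
\[
\mathcal L(F^\circ+F)-\mathcal L(F^\circ)=\sum_{m\in\hM}Z_m(F_m)-\tfrac12(1+o(1))\|F\|^2.
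\]
For each $m$ with $b_m\ge1$, take a $\Gamma_m$-orthonormal basis of the possible $F_m$. It has at most $2(D+1)^q$ elements $e$, each with $\|e\|_\infty^2\le\kappa/b_m$. By Lemma \ref{l:score}, $\E\sum_{m,e}Z_m(e)^2\le\kappa$. So the linear term is at most $O_p(\kappa)\|F\|$. With probability approaching one, the difference is then negative on the whole sphere. By concavity, $\widehat F$ exists and is unique. By Lemma \ref{l:poly}(ii)--(iii),
\begin{equation}\label{e:rate}
\|\widehat F-F^\circ\|\le R^\epsilon,\qquad\|\widehat F-F^\circ\|_\infty\to0,\qquad\|\widehat\psi-\psi\|_\infty\le\kappa R^{\epsilon-1/2}.
\end{equation}
Finally, $R\ge\sum_k\lambda_k^2/(1+\lambda_k)\ge N^2/(N+d)$ by Jensen's inequality.

(ii) Give all choices the same intercept. Compare the model with zero slopes to the mixture in which a uniformly random half of the slopes equal $1$ and the rest equal $-1$. Up to an affine function, $\psi$ is $0$ in the first case and $\log\cosh x$ in the second. In both cases $\pi_k\le2/d$. So the $N$ choices are distinct with probability at least $\prod_{t<N}(1-2t/d)$, which is bounded away from zero. On this event, by symmetry, $(Y_1,\ldots,Y_N)$ is uniform over distinct $N$-tuples in both cases. The total variation distance is therefore bounded away from one, and no test separates the two cases. \qed

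\medskip
We now construct the influence function. Let $u\in\cH$ solve $\cI(u,v)=a(v)$ for all $v$. By Lemma \ref{l:gap}, $\|u\|_2\le C/R$, and $V_1=\cI(u)=a(u)$. Put
\[
\phi_m^*=\E[\oplus_mu\mid T_m]-\oplus_mu\qquad(m\ge2),
\]
and $\phi_0^*=\phi_1^*=0$. Let $a_P$ be $a$ with $P_k$ in place of $\bP_k$. Define $\phi\in\cS$ by
\begin{equation}\label{e:riesz}
\langle\phi,F\rangle=a_P(h_F)\qquad\text{for all }F\in\cS.
\end{equation}
Let $\cI_L=\sum_k\sum_{m\le L}mb_{km}\iota_{km}$. It arises from $\cI$ by replacing $\iota_{km}$ with $\iota_{kL}$ for $m>L$. So \eqref{e:gap} gives
\begin{equation}\label{e:IL}
|\cI_L(u,v)-a(v)|\le C\|v\|_2/L.
\end{equation}

\begin{lemma}\label{l:rep}
(i) $\|\phi\|_\infty\le\kappa/R$ and $\Gamma_m(\phi_m)=0$. The vectors $P_k^m(\phi_m\,w(T_m))$ are negligible.

(ii) Every subsequence has a further subsequence along which $\psi$ converges uniformly and $Ru$ converges in $L^2(U)$.

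(iii) $\|\phi-\phi^*\|_-^2=o(1/R)$ and $\|\phi\|^2=V_1+o(1/R)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{l:rep}:}
(i) By Lemma \ref{l:poly}, $cR\|h_\phi\|_2^2\le\|\phi\|^2=a_P(h_\phi)\le C\|h_\phi\|_2$. So $\|h_\phi\|_2\le C/R$ and $\|\phi\|^2\le C/R$. Taking $h_F=0$ in \eqref{e:riesz} shows that $\phi_m$ is $\Gamma_m$-orthogonal to $g(T_m)$ for every $g\in\cP_D$. Thus $\phi_m$ is a projection residual of $-\oplus_mh_\phi$, and $\Gamma_m(\phi_m^2)\le b_mL^2\|h_\phi\|_\infty^2$. Lemma \ref{l:poly}(ii) now bounds $\|\phi\|_\infty$. The last claim follows from the same orthogonality, the second identity in \eqref{e:dens}, and Lemma \ref{l:poly}(i).

(ii) By the Arzel\`a--Ascoli theorem, the functions $\psi$ and $\bar p_k$ range over sets that are precompact in the uniform norm. For fixed $m$, the form $\iota_{km}(v)=m^{-1}\min_g\bP_k^m((\oplus_mv-g(T_m))^2)$ is continuous in $\bar p_k$, in operator norm. By \eqref{e:gap}, all forms with $m\ge m_0$ are within $C/m_0$ of $\iota_{km_0}$. So the forms $\iota_{km}$ range over a precompact set, and so do their convex combinations $\cI/R$. These are uniformly positive definite on $\cH$. The functionals $a$ also range over a precompact set. Hence so does $Ru$.

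(iii) For $F\in\cS$ we have $\langle\phi^*,F\rangle_-=\cI_L(u,h_F)$. Also $|a_P(h_F)-a(h_F)|\le\kappa R^{-\eta}\|h_F\|_2$. So \eqref{e:riesz}, \eqref{e:IL} and Lemma \ref{l:poly}(ii)--(iii) give
\[
|\langle\phi-\phi^*,F\rangle_-|\le o(R^{-1/2})\|F\|_-\qquad\text{uniformly on }\cS.
\]
Thus $\phi$ is within $o(R^{-1/2})$ of the projection of $\phi^*$ on $\cS$. It remains to show that the squared distance from $R\phi^*$ to $\cS$ is $o(R)$.

Work along a subsequence as in (ii). Given $\epsilon>0$, fix a polynomial $v\in\cH$ with $\|Ru-v\|_2\le\epsilon$ eventually. Replacing $Ru$ by $v$ in $R\phi^*$ moves it by at most $C\epsilon R^{1/2}$. It thus suffices to find $g_m\in\cP_D$ with
\begin{equation}\label{e:gm}
\sum_m\bar\Gamma_m\big((\E[\oplus_mv\mid T_m]-g_m(T_m))^2\big)=o(R).
\end{equation}
For each fixed $m$, the conditional expectation converges uniformly to a bounded function of $T_m$. Polynomials are dense in $L^2$, so the $m$th term can be made $o(b_m)$. We show next that every term can be made at most $Cb_m$. Since $\sum_{m>m_0}b_m\le R/m_0$, this proves \eqref{e:gm}.

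Let $\bP_{[\beta]}$ be the distribution proportional to $e^{\beta'x-\psi}d\bP$, and let $\nu(\beta)$ be its mean. The map $\nu$ is injective. On any fixed ball, its derivatives and the inverse of its Jacobian are bounded uniformly in $N$. Using a smooth cutoff, we obtain a function $\chi$ on $\mathbb R^q$ with bounded $C^2$ norm such that $\chi(\nu(\beta))=\bP_{[\beta]}(v)$ on an open ball containing all $\beta_k$. Differentiating this identity shows that the tangent plane of $\chi$ at $\nu(\beta_k)$ is $v-v_k^\perp$. Hence
\[
m\chi(T_m/m)=\oplus_m(v-v_k^\perp)+O\big(m\|T_m/m-\nu(\beta_k)\|^2\big).
\]
The remainder is bounded in $L^2(\bP_k^m)$. By \eqref{e:gap}, so is $\E[\oplus_mv\mid T_m]-\oplus_m(v-v_k^\perp)$. Take $g_m(T)=m\chi_D(T/m)$, where $\chi_D\in\cP_D$ is the Bernstein polynomial of $\chi$ on $[-1,1]^q$. The additional error is $O(m/D)$, and \eqref{e:gm} follows.

Finally, $\|\phi^*\|_-^2=\cI_L(u)=V_1+o(1/R)$ by \eqref{e:IL}, which gives the last claim. \qed

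\paragraph{Proof of Theorem \ref{t:main}:}
Fix one of the deterministic pairs $(L,D)$, and work on the event where \eqref{e:M} and \eqref{e:rate} hold with $\epsilon=0.01$.

\emph{Step 1: Linearization.} Put $\delta=\widehat F-F^\circ$. Take the first-order condition of \eqref{e:prog} in the direction of $\phi$ restricted to $\hM$. By \eqref{e:Q}, up to a negligible error it reads
\[
\sum_{m\in\hM}Z_m(\phi_m)=\sum_{m\in\hM}\Gamma_m(\phi_m\delta_m)+O(\|\phi\|_\infty\|\delta\|^2).
\]
The remainder is at most $\kappa R^{-0.98}$. Extend $\delta$ to an element of $\cS$ by setting $\delta_m=-\oplus_mh_\delta$ for $m\notin\hM$. These sizes have $b_m\le2R^{0.9}$. Including them changes the right side by at most $\kappa R^{-0.59}$. By Lemma \ref{l:score}, it changes the left side by $O_p(\kappa R^{-0.55})$. So \eqref{e:riesz} and $\Gamma_m(\phi_m)=0$ give
\[
a_P(\widehat\psi-\psi)=\sum_kH_\phi(\xi_k)+o_p(R^{-1/2}).
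\]

For $k\in K$, the estimator $\widehat\theta_k$ solves
\[
\lambda_k^{-1}\sum_{x\in\xi_k}w(x)=P_k\big(w\,e^{w'(\widehat\theta_k-\theta_k)-(\widehat\psi-\psi)}\big).
\]
The left side is $P_k(w)+O_p(\lambda_k^{-1/2})$, and the eigenvalues of $P_k(ww')$ lie in $[c,C]$. By strict concavity and a Taylor expansion, a unique solution exists with probability approaching one, and
\[
\widehat\theta_k-\theta_k=J_k^{-1}\Big\{\sum_{x\in\xi_k}w(x)-\lambda_kP_k(w)+\lambda_kP_k(w(\widehat\psi-\psi))\Big\}+O_p\big(\lambda_k^{-1}+\|\widehat\psi-\psi\|_\infty^2\big).
\]
The vector $J_k^{-1}\lambda_kP_k(w)$ is the first unit vector, so it cancels in the contrast. With $\ell_k=\bc_k'J_k^{-1}w$, we obtain
\begin{equation}\label{e:lin}
\widehat\tau-\tau=S+o_p(V^{1/2}),\qquad S=\sum_kH_\phi(\xi_k)+\sum_{k\in K}\sum_{x\in\xi_k}\ell_k(x),\qquad\E_{\Po}S=0.
\end{equation}

\emph{Step 2: Variance under Poisson sampling.} By Lemma \ref{l:rep}(i), given $N_k=r$, the means of $H_\phi(\xi_k)$ and of $H_\phi(\xi_k)\sum_{x\in\xi_k}w(x)$ are negligible multiples of $r$ and $r^2$. They vanish for $r\le1$. Since $\sum_k\lambda_k^2\le CR^2$,
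\[
\Var_{\Po}S=V_0+\sum_k\E_{\Po}\Var[H_\phi(\xi_k)\mid N_k]+\text{negligible}.
\]
Given $N_k=r$, the covariance of two statistics of the form $H_F$, with group sizes $m$ and $m'$, is $r^2/(mm')$ times the average covariance of their kernels on two random subsets. These subsets overlap with probability at most $mm'/r$. So, by \eqref{e:transfer}, drawing the points from $\bP_k$ instead of $P_k$ changes each conditional variance by at most $r\kappa R^{-2-\eta}$. It changes the sum by $o(1/R)$.

With points drawn from $\bP_k$, write
\[
H_\phi=\phi_r^*+H_{\phi-\phi^*}+(H_{\phi^*}-\phi_r^*).
\]
We sum the expected conditional variance of each term over $k$. The first term gives $\cI(u)=V_1$. Hoeffding's bound for U-statistics reads $\Var[H_F\mid N_k=r]\le(r/m)\bP_k^m(F_m^2)$. So the second term gives at most $\|\phi-\phi^*\|_-^2=o(1/R)$. The third term vanishes for $r\le L$. For $r>L$, use
\[
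\phi_m^*=\E[\oplus_mu_k^\perp\mid T_m]-\oplus_mu_k^\perp.
\]
The additive parts cancel. By \eqref{e:gap} and Hoeffding's bound, the rest has variance at most $C(r/L)R^{-2}$. So the third term gives $O(1/(LR))$.

Hence $\Var_{\Po}S=V+o(1/R)$. The function $\phi_r^*$ does not depend on $(L,D)$. If $S'$ is the statistic for another of the deterministic pairs, the same argument therefore gives $\Var_{\Po}(S-S')=o(1/R)$.

\emph{Step 3: Mean effect of one more token.} Let $\rho$ be defined from $S$ as in Lemma \ref{l:depo}. Put $\phi_{km}(x)=P_k^{m-1}(\phi_m(x,\cdot))-P_k^m(\phi_m)$. Suppose $\xi_k$ has $r-1\ge1$ points and $m=\min(r,L)$. Then $\Delta_xH_\phi(\xi_k)$ has mean $\phi_{km}(x)$ plus a negligible multiple of $r$. Since $\lambda\Po(r-1;\lambda)=r\Po(r;\lambda)$,
\[
N\rho=\sum_{k\in K}p_k\,\bc_k'P_k(ww')^{-1}w+\sum_{k,m}mb_{km}\,p_k\,\phi_{km}+\text{negligible}.
\]
Let $\bar\rho$ be the two sums on the right with $(\bP_k,\bar p_k)$ in place of $(P_k,p_k)$. It is bounded and Lipschitz with constant $\kappa$. By \eqref{e:transfer}, $\|N\rho-\bar\rho\|_\infty\le\kappa R^{-\eta}$. For $v\in L^2(U)$,
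\[
\bP(\bar\rho v)=a(v)+\sum_{k,m}b_{km}\Cov_{\bP_k^m}(\phi_m,\oplus_mv).
\]
With $\phi^*$ in place of $\phi$, the sum equals $-\cI_L(u,v)$. By the Cauchy--Schwarz inequality, this replacement changes it by at most $CR^{1/2}\|\phi-\phi^*\|_-\|v\|_2$. So \eqref{e:IL} and Lemma \ref{l:rep}(iii) give $\|\bar\rho\|_2\to0$. Assumption \ref{as:design} then gives $P(\bar\rho^2)\to0$. Thus $\sum_t\rho(x_t)^2=o(1/N)=o(V)$.

\emph{Step 4: Limit distribution.} By Lemmas \ref{l:diff} and \ref{l:rep}(i), and since $V\ge c/\lambda_k\ge c/R$ for $k\in K$, the statistic $V^{-1/2}S$ satisfies the bounds in Lemma \ref{l:depo}(ii). Steps 1--3 verify the other conditions with $\sigma=1$. They also verify them for $V^{-1/2}(S-S')$ with $\sigma=0$. So the expansions \eqref{e:lin} for the different pairs $(L,D)$ agree up to $o_p(V^{1/2})$. The normal limit therefore holds for the data-driven pair.

\emph{Step 5: Variance estimator.} For $k\in K$, $\widehat\pi_k/\pi_k\to1$ uniformly in probability. So the first term of $\widehat V$ is $V_0(1+o_p(1))$, and $|\widehat a(h)-a_P(h)|\le o_p(1)\|h\|_2$ uniformly on $\cP_D$. By \eqref{e:Q} and \eqref{e:rate}, the quadratic form in $\widehat V$ is $(1+o_p(1))\|F\|^2$ uniformly on $\cS_{\hM}$. After minimizing over the $g_m$, this form is at least $cR\|h_F\|_2^2$. Restoring the sizes outside $\hM$ adds at most $\kappa R^{0.9}\|h_F\|_2^2$. The second term of $\widehat V$ therefore equals
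\[
\max_{F\in\cS}\{2a_P(h_F)-\|F\|^2\}+o_p(1/R)=\|\phi\|^2+o_p(1/R)=V_1+o_p(V).
\]
\qed

\paragraph{Proof of Theorem \ref{t:lower}:}
\emph{Step 1: A Poisson experiment.} Let $\bar R$ be $R$ computed from the values $N\bP(\pi_k)$, and put $N'=N(1+\bar R^{-1/4})$. In this proof we redefine $\lambda_k=N'\bP(\pi_k)$ and $J_k=\lambda_k\bP_k(ww')$, so that $R$, $\cI$, $u$ and $V$ are deterministic. Each $\lambda_k$ changes by a factor $1+o_p(1)$, uniformly in $k$. With $\iota_{k1}=0$, the $k$th term of $\cI(v)$ is $\lambda_k\E\,\iota_{k,1+\Po(\lambda_k)}(v)$. By \eqref{e:gap}, its derivative in $\lambda_k$ is $O(\min(1,\lambda_k))\|v\|_2^2$. Hence $V$ also changes only by a factor $1+o_p(1)$.

Let the $\xi_k$ be independent Poisson processes with intensities $\lambda_k\bP_k$. With probability approaching one they have at least $N$ points in total. We compute $(\check\tau,\check V)$ from $N$ of these points selected at random, which have the law of the original sample. By Lemma \ref{l:rep}(ii), we may assume that $\psi$ converges and that $Ru\to u_\infty$.

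\emph{Step 2: Perturbations.} Fix $\lambda_0>1$. Call $k$ rare if $\lambda_k\le\lambda_0$ and common otherwise. Eventually all $k\in K$ are common. Consider a finite sum
\begin{equation}\label{e:G}
G(z)=\sum_j\omega_j(e^{\gamma_j'z}-1),\qquad z\in\mathbb R^{q+1},
\end{equation}
with $\omega_j\ge0$, and put $v(x)=G(w(x))$. For $s>0$ let $\varepsilon=s/(RV^{1/2})$, which is $O(R^{-1/2})$. Constants in Steps 2 and 3 may depend on $G$, $s$ and $\lambda_0$.

Divide every intensity by $1+\varepsilon v(x)$. For common $k$, add $\varepsilon(v-v_k^\perp)$ to the affine function $w'\theta_k$. This increases $\tau$ by $\varepsilon a(v)$. For each rare $k$ independently, add $\gamma_j$ to $\theta_k$ with a probability of order $\varepsilon\omega_j$, and otherwise leave $\theta_k$ unchanged. Choose these probabilities so that the likelihood ratio of $\xi_k$ is proportional to
\begin{equation}\label{e:LR}
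\frac{1+\varepsilon G\big(\sum_{x\in\xi}w(x)\big)}{\prod_{x\in\xi}(1+\varepsilon v(x))}.
\end{equation}
This is possible because the numerator equals $(1-\varepsilon\sum_j\omega_j)+\sum_j\varepsilon\omega_j\prod_{x\in\xi}e^{\gamma_j'w(x)}$. Thus \eqref{e:LR} is a positive combination of Poisson likelihood ratios.

The function \eqref{e:LR} equals one when $|\xi|\le1$. Otherwise it equals $1+\varepsilon\Psi(\xi)+O(\varepsilon^2C^{|\xi|})$, where
\[
\Psi(\xi)=G\Big(\sum_{x\in\xi}w(x)\Big)-\sum_{x\in\xi}v(x)=O(C^{|\xi|})1\{|\xi|\ge2\}.
\]
For common $k$, the log intensity changes by $-\varepsilon v_k^\perp+O(\varepsilon^2)$. For every $C$, we have $\sum_{\text{rare}}\E[C^{N_k};N_k\ge2]=O(R)$. Also $\sum_{\text{common}}\lambda_k=O(R)$. A Taylor expansion now shows that the full log likelihood ratio is $\varepsilon\Sigma_G-\frac12\varepsilon^2\Var\Sigma_G+o_p(1)$, where
\[
\Sigma_G=\sum_{\text{rare}}\{\Psi(\xi_k)-\E\Psi(\xi_k)\}-\sum_{\text{common}}\sum_{x\in\xi_k}v_k^\perp(x).
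\]
By Lyapunov's theorem, $\varepsilon\Sigma_G$ is asymptotically normal along subsequences. So the perturbed laws are contiguous to the original ones.

A second perturbation adds $sV^{-1/2}J_k^{-1}\bc_k$ to $\theta_k$ for $k\in K$. It increases $\tau$ by $sV^{-1/2}V_0$. Its log likelihood ratio has the same form, with $sV^{-1/2}\Sigma_0$ in place of $\varepsilon\Sigma_G$. Here $\Sigma_0=\sum_{k\in K}\sum_{x\in\xi_k}\bc_k'J_k^{-1}w(x)$ has mean zero and variance $V_0$, and it is uncorrelated with $\Sigma_G$.

\emph{Step 3: What validity implies.} Under either perturbation, condition on the coefficients that were drawn. The slopes remain bounded, and each $\lambda_k$ changes by a bounded factor. Since $\pi_k\le C\lambda_k/N$, the total intensity at $x$ changes by a factor $1+O_p(R^{-1/2})$, uniformly in $x$. So there are still $N$ points with probability approaching one. The selected points are i.i.d.\ from an MNL model, and their empirical covariate distribution is within $O_p(R^{-1/2}+N^{-1/(q+2)})$ of $\bP$ in $W_1$. Thus the three assumptions hold, with common constants, with probability approaching one. Validity gives a standard normal limit for the $t$-ratio centered at the perturbed $\tau$. By contiguity, $\check V/V\stackrel p\to\sigma^2$ still holds.

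Let $\tau$ denote the unperturbed value. Along a subsequence, under the original law,
\[
\Big(\frac{\check\tau-\tau}{V^{1/2}},\ \frac{\Sigma_G}{RV^{1/2}},\ \frac{\Sigma_0}{V^{1/2}}\Big)\stackrel d\to(\Xi,\Xi_G,\Xi_0),\qquad\Xi\sim\mathcal N(0,\sigma^2),
\]
and all bounded deterministic sequences below converge. Under the first perturbation, the limit of the first coordinate has mean $s\lim a(v)/(RV)$. By Le Cam's third lemma \citep[Theorem 6.6]{vdv}, this mean equals $\E[\Xi\exp(s\Xi_G-s^2\Var\Xi_G/2)]$. Divide by $s$ and let $s\downarrow0$. Doing the same for the second perturbation, we obtain
\[
\E[\Xi\,\Xi_G]=\lim a(v)/(RV),\qquad\E[\Xi\,\Xi_0]=\lim V_0/V.
\]
The first identity is linear in $G$. Applying it to the positive and negative parts along a common subsequence extends it to \eqref{e:G} with $\omega_j$ of either sign. The Cauchy--Schwarz inequality and Fatou's lemma then give
\begin{equation}\label{e:CS}
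\lim\Big(\frac{V_0+a(v)/R}V\Big)^2\le\sigma^2\lim\frac{V_0+R^{-2}\Var\Sigma_G}V.
\end{equation}

\emph{Step 4: Choice of $G$.} Let $\Pi$ be the law of a Poisson process with intensity $C_0U$. Choose $C_0$, depending on $\lambda_0$, so large that the laws of the rare $\xi_k$ sum to at most $O(R)\Pi$ on $\{|\xi|\ge2\}$. This is possible because $\sum_{\text{rare}}\lambda_k^2=O(R)$.

Put $G^*(0)=0$ and $G^*(m,T)=\E[\oplus_mu_\infty\mid T_m=T]$ for $m\ge1$, computed with the limit of $\psi$. This is a function of $z=\sum_{x\in\xi}w(x)$. By dominated convergence in $m$, it is the $L^2(\Pi)$ limit of the same function computed from $Ru$ and $\psi$. Under $\Pi$, the vector $z$ has all exponential moments. By uniqueness of Laplace transforms, the functions $e^{\gamma'z}$ span a dense subspace of the square-integrable functions of $z$. Since $z=0$ is an atom, $G^*$ can be approximated in $L^2(\Pi)$ by signed sums \eqref{e:G}. On $\{|\xi|=1\}$, this says that $v$ approximates $u_\infty$ in $L^2(U)$. On $\{|\xi|\ge2\}$, it then says that $\Psi$ approximates $R\phi^*_{|\xi|}$.

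There are at most $CR/\lambda_0$ common choices, with $C$ free of $\lambda_0$. For each of them, by \eqref{e:gap}, $\lambda_k\bP_k((u_k^\perp)^2)$ exceeds the $k$th term of $\cI(u)$ by at most $C/R^2$. So for every $\epsilon>0$ we can choose $G$ such that eventually
\[
|a(v)/R-V_1|\le\epsilon/R,\qquad R^{-2}\Var\Sigma_G\le V_1+(\epsilon+C/\lambda_0)/R.
\]
Insert these bounds in \eqref{e:CS} and recall that $RV\ge c$. Letting $\epsilon\to0$ and $\lambda_0\to\infty$ gives $\sigma^2\ge1$. \qed

\paragraph{Proof of Corollary \ref{cor}:}
Part (i) follows from $V_1\le C/R$ and $V_0\ge c/\min_{k\in K}\lambda_k$.

The Fisher information of the MNL model in the direction $(\gamma_1,\ldots,\gamma_d)$ is
\[
\sum_t\Var\big(w(x_t)'\gamma_{Y_t}\big)=\frac N2\sum_{k,l}(\gamma_k-\gamma_l)'P(\pi_k\pi_lww')(\gamma_k-\gamma_l).
\]
Replacing $P$ by $\bP$ changes it by a factor $1+o(1)$, uniformly in the direction. A variance is a minimal mean squared deviation. So, up to another such factor, the information equals $\min_v\sum_k\lambda_k\bP_k((w'\gamma_k-v)^2)$. Now $V^{\mathrm{CR}}$ is the maximum of $2\sum_{k\in K}\bc_k'\gamma_k$ minus the information. Maximizing over $\gamma$ first gives
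\[
V^{\mathrm{CR}}=(1+o(1))\Big[V_0+\max_{v\in\cH}\{2a(v)-\cI^{\mathrm{CR}}(v)\}\Big],\qquad\cI^{\mathrm{CR}}(v)=\sum_k\lambda_k\bP_k((v_k^\perp)^2).
\]
By Lemma \ref{l:gap}, for $v\in\cH$,
\[
c\|v\|_2^2\sum_k\lambda_ke^{-\lambda_k}\le\cI^{\mathrm{CR}}(v)-\cI(v)\le C\|v\|_2^2\sum_k(1-e^{-\lambda_k}).
\]
Under the condition in (ii), $R/N\to1$ and the upper bound is $o(R)\|v\|_2^2$. This proves (ii).

In (iii), the lower bound is at least $cN\|v\|_2^2$, so $\cI^{\mathrm{CR}}\ge(1+c)\cI$. Also $a(v)=U(v\,(l_1e^x-l_2)/(2+e^x))$ for fixed nonzero affine functions $l_1$ and $l_2$. So $a\ne0$, and $V_0$ and $V_1$ are both of exact order $1/N$. The claim follows. \qed

\end{appendices}

\end{document}
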